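# Pointwise Adaptive Estimation of a Superposition of Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate, at a point or in sup-norm, a signal in Gaussian white noise that is a sum of several terms, each with its own unknown curved geometry. The main example is a superposition $g_1\circ G_1+\dots+g_n\circ G_n$ of unknown Hölder functions, where the inner functions have no critical points. We find its sup-norm minimax rate for every $n$, every outer smoothness and every inner smoothness above one, and we attain it adaptively. The rate is that of a single term. We also treat sums of functions that are anisotropic along unknown $C^\gamma$ frames, with exponents in $[a,b]$, $a\le 1$. The adaptive rate found by Klutchnikoff for one term and known axes remains valid if and only if $\gamma+1\ge b/a$. Both results rest on a kernel that suits finitely many non-commuting geometries at once. It is obtained from the Noetherian property of nilpotent group rings.

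**Keywords and phrases:** structural adaptation, superpositions, anisotropy, vector fields, pointwise risk, sup-norm risk.

**AMS subject classification:** 62G05, 62G20.

## 1 Introduction

This paper shows that a sum of several signals with unknown curved geometries can be recovered at a point at the same adaptive rate as the worst of them alone.

Pointwise adaptation is well understood for one function with Hölder exponents $\beta_1,\dots,\beta_d$ along the coordinate axes. Lepski (1990) found, in dimension one, that ignorance of the smoothness costs a logarithm. Klutchnikoff (2014) gave a criterion of optimality for several nuisance parameters. He identified the adaptive rate as $(\varepsilon\sqrt{\log(1/\varepsilon)})^{2/(2+Q)}$ with $Q=\sum_i1/\beta_i$, the logarithm being absent on the smoothest class.

His procedure, like that of Kerkyacharian, Lepski and Picard (2001), compares two kernel estimators through a third one. Goldenshluger and Lepski (2008, 2009) give a general form of this device and apply it to unknown linear structures, including sums of functions of linear indices. They require the kernels to commute, and commutativity also underlies the abstract theory of Lepski (2022). Kernels that follow curved lines do not commute in general.

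The basic curved model is the superposition
$$f=g_1\circ G_1+\dots+g_n\circ G_n,\qquad G_j:\mathbb R^d\to\mathbb R^k,\quad g_j:\mathbb R^k\to\mathbb R, \tag{1}$$
with unknown $g_j\in C^\alpha$ and $G_j\in C^\sigma$. For $k=1$ it includes the sums in Kolmogorov's (1957) theorem when their ingredients are smooth. Under integrated losses such models are handled by entropy arguments, for which sums cause no difficulty (Baraud and Birgé, 2014; Schmidt-Hieber, 2020). These arguments do not give pointwise rates, because several terms might cancel and leave a very narrow spike. Cancellation between two classes can indeed make the price for adaptation polynomial (Cai and Low, 2005).

The closest earlier result is due to Juditsky, Lepski and Tsybakov (2009). For $n=k=1$ they proved a sup-norm lower bound, and they matched it for $\alpha,\sigma\le2$ with commuting kernels. We know of no published sharp pointwise or sup-norm result for several nonlinear terms.

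We prove that, when the $G_j$ have no critical points, the sup-norm minimax rate in (1) is
$$\big(\varepsilon\sqrt{\log(1/\varepsilon)}\big)^{2/(2+Q)},\qquad Q=\max\Big\{\frac k\alpha+\frac{d-k}{\alpha\sigma},\ \frac d\sigma\Big\},$$
for all $n\ge1$, $k<d$, $\alpha>0$ and $\sigma>1$. One estimator attains it for all $(\alpha,\sigma)$ in a bounded range. We also determine exactly when Klutchnikoff's rate extends to sums of anisotropic functions in unknown curved frames.

Our starting point is a reading of Lemma 3 of Klutchnikoff (2014). In his notation, $\hat f_k+\hat f_\ell-\hat f_{k\wedge\ell}$ has small bias as soon as *either* bandwidth suits $f$. What one needs is thus a common multiple of the bias operators. Commutativity is one way to get it. We show that the ascending chain condition is another, and that it works for any finite number of curved geometries.

Section 2 recalls the criterion of optimality. Section 3 defines the classes, the kernels and the estimators. The results are in Section 4 and their proofs in Section 5. The lemmas are proved in the appendix.

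## 2 Adaptive rates of convergence

### 2.1 Statistical framework

Let $d\ge2$. We observe
$$Y_\varepsilon(dx)=f(x)\,dx+\varepsilon W(dx),\qquad x\in\mathcal D=(-1,1)^d,$$
where $W$ is a standard white noise. Fix $q>0$ and $t\in\mathcal D_0=[-\frac12,\frac12]^d$. The risk over a class $\Sigma$ is
$$R_\varepsilon(\tilde f,\Sigma)=\sup_{f\in\Sigma}\big(\mathbf E_f|\tilde f-f(t)|^q\big)^{1/q}.$$
We write $R^\infty_\varepsilon$ when the loss is the sup-norm over $\mathcal D_0$. Throughout, $\varepsilon$ is small and $\bar\varepsilon=\varepsilon\sqrt{\log(1/\varepsilon)}$.

### 2.2 Criterion of optimality

Consider classes $\Sigma_\kappa$ indexed by a set $\mathcal K\subset\mathbb R^N$ with nonempty interior. A family $\Psi=\{\psi_\varepsilon(\kappa)\}$ is *achievable* if one estimator has risk $O(\psi_\varepsilon(\kappa))$ on every $\Sigma_\kappa$. Given another family $\Phi=\{\phi_\varepsilon(\kappa)\}$, put $\varrho_\varepsilon=\psi_\varepsilon/\phi_\varepsilon$ and
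$$\mathcal K(\Psi\ll\Phi)=\{\kappa:\varrho_\varepsilon(\kappa)\to0\},$$
$$\mathcal K(\Psi\ggg\Phi)=\{\kappa:\varrho_\varepsilon(\kappa)\varrho_\varepsilon(\kappa')\to\infty\ \text{ for all }\kappa'\in\mathcal K(\Psi\ll\Phi)\}.$$

**Definition 1** (Klutchnikoff, 2014). An achievable family $\Phi$ is the *adaptive rate* if, for every achievable $\Psi$, the first set lies in a hypersurface and the second has nonempty interior.

Hypersurfaces are understood in the topological sense.

## 3 Statistical model and estimation procedure

For $\gamma>0$, let $\|F\|_{C^\gamma}$ be the maximum of the sup-norms of the partial derivatives of $F$ of order at most $\lceil\gamma\rceil-1$, and of the Hölder constants, with exponent $\gamma+1-\lceil\gamma\rceil$, of those of top order. For vector-valued maps we also maximize over components. The flow of a vector field $X$ is written $e^{\tau X}$.

We fix $n\ge1$ and $L>1$ and study two scales. The letters $b$ and $\gamma$ have their own values in each.

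### 3.1 Sums of anisotropic functions

Fix $0<a\le1$, $b>a$ and $\gamma\ge1$. A *frame* is a tuple $X=(X_1,\dots,X_d)$ of vector fields on $\mathbb R^d$ with $\|X_i\|_{C^\gamma}\le L$ and $|\det X|\ge1/L$ everywhere. The fields need not commute.

**Definition 2.** The class $\mathbb H(X;\beta_1,\dots,\beta_d)$ consists of the continuous $F:\mathbb R^d\to\mathbb R$ such that $\tau\mapsto F(e^{\tau X_i}x)$ has $C^{\beta_i}(\mathbb R)$-norm at most $L$, for all $x$ and $i$. For $\beta=(\beta_{j,i})\in\mathcal K=[a,b]^{n\times d}$, the class $\mathbb A_n(\beta)$ consists of the sums $f_1+\dots+f_n$ with $f_j\in\mathbb H(X^j;\beta_{j,1},\dots,\beta_{j,d})$ for some frames $X^1,\dots,X^n$.

For the canonical frame, $\mathbb H$ is the usual anisotropic Hölder ball. We put
$$Q(\beta)=\max_j\sum_i1/\beta_{j,i}.$$
The *end point* is the parameter whose entries all equal $b$.

### 3.2 Superpositions

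Fix $1\le k<d$ and $b>1$.

**Definition 3.** For $(\alpha,\sigma)\in\mathcal K=(0,b)\times(1,b)$, the class $\mathbb S_n(\alpha,\sigma)$ consists of the functions (1) on $\mathcal D$ with
$$\|g_j\|_{C^\alpha(\mathbb R^k)}\le L,\qquad\|G_j\|_{C^\sigma(\mathcal D)}\le L,\qquad\det(DG_j\,DG_j^\top)\ge1/L\ \text{ on }\mathcal D.$$

No relation between the terms is assumed. Their level sets may be tangent to any order, or almost coincide. We put
$$Q_1=\frac k\alpha+\frac{d-k}{\alpha\sigma},\qquad Q_2=\frac d\sigma,\qquad Q(\alpha,\sigma)=Q_1\vee Q_2.$$
In this scale $\gamma$ is an auxiliary integer with $\gamma\ge b(b+1)$.

### 3.3 Common kernels

Let $s=\lceil\gamma\rceil$ and $1\le p\le d$. A *window* is a tuple $Z=(Z_1,\dots,Z_p)$ of vector fields on $\mathbb R^d$. Its size is $\|Z\|=\max_i\|Z_i\|_{C^\gamma}$. Its volume $V(Z)$ is the largest absolute value of a $p\times p$ minor of $(Z_1(t),\dots,Z_p(t))$. Its bias on a function $F$ is
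$$\mathfrak B(F,Z)=\max_i\ \sup_x\ \inf_{\deg\pi\le s}\ \sup_{|\tau|\le1}\big|F(e^{\tau Z_i}x)-\pi(\tau)\big|,$$
where $\pi$ runs over polynomials. An ordinary bandwidth corresponds to $p=d$ and $Z_i=h_ie_i$, and then $V(Z)=\prod_i h_i$. Let $\omega(F,\cdot)$ be the modulus of continuity of $F$.

The following statement is the core of the paper.

**Proposition 1.** *There is $C_0=C_0(d,p,m,\gamma)\ge1$ with the following property. For every $t$ and $v\in(0,\frac12]$ there is a set of at most $v^{-C_0}$ signed measures such that, whenever windows $Z^1,\dots,Z^m$ satisfy*
$$\eta:=\max_j\|Z^j\|\le1,\qquad V:=\min_jV(Z^j)\ge v,$$
*some measure $\mu$ of this set satisfies:*

**(K1)** *$\mu$ is carried by the ball $B(t,C_0\eta)$ and has total variation at most $C_0$.*

**(K2)** *$|\mu|(B(x,\lambda))\le C_0\lambda^p/V$ for all $x$ and all $\lambda>0$.*

**(K3)** *For every bounded continuous $F$,*
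$$|\mu(F)-F(t)|\le C_0\Big(\min_j\mathfrak B(F,Z^j)+\omega(F,\eta^{\gamma+1})\Big).$$

We call $\mu$ the *common kernel* of the windows. We always use it with $m=2n$, $v=\varepsilon^{2d}$ and $\eta\le\eta_0:=1/(4C_0)$. It is then carried by $B(t,\frac14)$.

### 3.4 Procedure of estimation

**Selection rule.** Given an index set $\mathcal I$, a penalty $S:\mathcal I\to[0,\infty)$ and kernels $K_{\theta,\theta'}$, put
$$T_{\theta,\theta'}=\int K_{\theta,\theta'}\,dY_\varepsilon,\qquad\widehat T=\inf_{\theta\in\mathcal I}\ \sup_{\theta'\in\mathcal I}\big\{T_{\theta,\theta'}+S(\theta)-S(\theta')\big\}. \tag{2}$$
Estimators designed for pairs of classes appear in Cai and Low (2005), and a min–max combination of them in Juditsky and Nemirovski (2020). Only finitely many distinct kernels will occur. Thus $\widehat T$ is a Lipschitz function of finitely many statistics and is measurable.

Fix an even $C^\infty$ function $K$, supported in the unit ball, with $\int K\pi=\pi(0)$ for all polynomials of degree at most $ds$. Put $K_\lambda=\lambda^{-d}K(\cdot/\lambda)$. The constants $C^*$ and $C^{**}$ below are chosen in Section 5 and do not depend on $\kappa$.

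**Sums of anisotropic functions.** Take $p=d$. Let $\mathcal Z$ be the set of windows with $\|Z\|\le\eta_0$ and $V(Z)\ge\varepsilon^{2d}$. For $\theta=(Z^1,\dots,Z^n)\in\mathcal I=\mathcal Z^n$, put
$$S(\theta)=C^*\sum_j\big\{\|Z^j\|^{a(\gamma+1)}+\bar\varepsilon\,V(Z^j)^{-1/2}\big\}.$$
By (K2), the common kernel of the $2n$ windows in $\theta$ and $\theta'$ has a bounded density, which we take as $K_{\theta,\theta'}$. Let $\hat f$ be (2) truncated to $[-nM,nM]$, where $M$ is any fixed number at least as large as the constant of Lemma 4(i).

To handle the end point, let $\bar f=\int K_h(x-t)Y_\varepsilon(dx)$ with $h=\varepsilon^{2/(2b+d)}$. The final estimator $f^*$ is the projection of $\bar f$ onto the interval with centre $\hat f$ and half-length $C^{**}\bar\varepsilon^{2b/(2b+d)}$.

**Superpositions.** Take $p=d-k$. Let $\mathcal P$ be the set of polynomial maps $P:\mathbb R^d\to\mathbb R^k$ of degree at most $b$ whose partial derivatives at $t$, of all orders, are bounded by $L$, and which satisfy $\det(DP\,DP^\top)(t)\ge1/L$.

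For $P\in\mathcal P$, write $A=DP$ and pick an orthonormal basis $v_1,\dots,v_p$ of $\ker A(t)$. Set
$$X_i^P=\zeta\cdot\big[\det(AA^\top)I-A^\top\operatorname{adj}(AA^\top)A\big]v_i,$$
where $\zeta$ is a fixed smooth compactly supported function equal to one on $\mathcal D$. Then $AX_i^P=0$, so the flows preserve $P$. Moreover $\|X^P\|\le C$ and $V(X^P)\ge c>0$, uniformly over $\mathcal P$.

We smooth along these flows one frequency band at a time, in the spirit of bandelets (Le Pennec and Mallat, 2005). Choose $\lambda_*<\frac14$ so that $\lambda_*^{1/b}\|X^P\|\le\eta_0$ on $\mathcal P$. With $H_\lambda=K_{\lambda/2}-K_\lambda$,
$$f(t)=f*K_{\lambda_*}(t)+\sum_{\lambda\in\{\lambda_*,\lambda_*/2,\dots\}}f*H_\lambda(t). \tag{3}$$
The first term is estimated by $\int K_{\lambda_*}(x-t)Y_\varepsilon(dx)$, and the terms with $\lambda<\varepsilon^2$ by zero. Each remaining term is estimated by (2), with
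$$\theta=(\ell,P_1,\dots,P_n)\in\mathcal I=\big([\lambda,\lambda^{1/b}]\cup\{\infty\}\big)\times\mathcal P^n,\qquad S(\theta)=C^*\bar\varepsilon\,(\lambda^k\ell^p)^{-1/2},$$
and $K_{\theta,\theta'}=\mu*H_\lambda$. Writing $\ell''=\ell\wedge\ell'$, the measure $\mu$ is:

- $\delta_t$ if $\ell''=\lambda$;
- $0$ if $\ell''=\infty$;
- the common kernel of the $2n$ windows $\ell''X^{P_j}$, $\ell''X^{P'_j}$ otherwise.

Let $f^\circ$ be the sum of these estimators, truncated to $[-nL,nL]$. For the sup-norm loss, we compute $f^\circ$ at each point of $\mathcal D_0\cap\varepsilon^2\mathbb Z^d$ and use the nearest grid point.

## 4 Main results

In both scales, define $\Phi$ by
$$\phi_\varepsilon(\kappa)=\bar\varepsilon^{\,2/(2+Q(\kappa))},$$
except that $\bar\varepsilon$ is replaced by $\varepsilon$ at the end point of the first scale.

**Theorem 1.**

*(i) Consider the first scale, or the second with $n\ge2$. If $\Psi$ is achievable and $\kappa_0\in\mathcal K(\Psi\ll\Phi)$, then*
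$$\mathcal K(\Psi\ll\Phi)\subset\{Q=Q(\kappa_0)\},\qquad\emptyset\ne\{Q<Q(\kappa_0)\}\subset\mathcal K(\Psi\ggg\Phi).$$

*(ii) For all $n\ge1$ and all $(\alpha,\sigma)$, $\ \inf_{\tilde f}R^\infty_\varepsilon(\tilde f,\mathbb S_n(\alpha,\sigma))\gtrsim\phi_\varepsilon(\alpha,\sigma)$.*

*(iii) In the first scale, suppose that $\gamma+1<b/a$, and let every row of $\beta$ be $(a,b,\dots,b)$. Then $\inf_{\tilde f}R_\varepsilon(\tilde f,\mathbb A_n(\beta))\gtrsim\varepsilon^{-c}\phi_\varepsilon(\beta)$ for some $c>0$.*

**Theorem 2.**

*(i) Let $f=f_1+\dots+f_n$ with $\|f_j\|_{C^a}\le M$. With probability at least $1-\varepsilon^q$,*
$$|\hat f-f(t)|\le C\sum_{j=1}^n\ \inf_{Z\in\mathcal Z}\Big\{\mathfrak B(f_j,Z)+\|Z\|^{a(\gamma+1)}+\frac{\bar\varepsilon}{\sqrt{V(Z)}}\Big\}.$$

*(ii) If $\gamma+1\ge b/a$, then*
$$\limsup_{\varepsilon\to0}\ \sup_{\beta\in\mathcal K}\ \phi_\varepsilon(\beta)^{-1}R_\varepsilon(f^*,\mathbb A_n(\beta))<\infty.$$

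**Theorem 3.** *For every $(\alpha,\sigma)\in(0,b)\times(1,b)$, both $R_\varepsilon(f^\circ,\mathbb S_n(\alpha,\sigma))$ and $R^\infty_\varepsilon(f^\circ,\mathbb S_n(\alpha,\sigma))$ are $O(\phi_\varepsilon(\alpha,\sigma))$.*

In each scale, $Q$ is continuous and strictly decreasing along rays from the origin, so its level sets are hypersurfaces. Two corollaries follow.

**Corollary 1.** *For every $n$, $\phi_\varepsilon(\alpha,\sigma)$ is the sup-norm minimax rate on $\mathbb S_n(\alpha,\sigma)$, and it is attained without knowledge of $(\alpha,\sigma)$. For $n\ge2$, $\Phi$ is also the adaptive rate at a point.*

**Corollary 2.** *The family $\Phi$ is the adaptive rate for the scale $\{\mathbb A_n(\beta)\}$ if and only if $\gamma+1\ge b/a$.*

### 4.1 Remarks

First, the number of terms affects only the constants. In Theorem 2(i) each term gets its own best window, although the terms need not be identifiable and are never estimated separately. As $\sigma\to\infty$, the exponent $Q(\alpha,\sigma)$ tends to $k/\alpha$, the value predicted by Stone's (1985) principle of dimensionality reduction.

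Second, for $k=1$ the rate of Theorem 3 is the lower bound of Juditsky, Lepski and Tsybakov (2009). Theorem 1(ii) is a version of that bound for our class, and Theorem 1(i) follows Theorem 1 of Klutchnikoff (2014). The new content lies in Proposition 1 and the upper bounds. In regression, Serdyukova (2026) shows that an unknown rotation of an anisotropic function already forces the logarithm at a point.

Third, here is the idea of Proposition 1. If smoothing operators $A_1,\dots,A_m$ commute, then $I-\prod_j(I-A_j)$ is a common kernel. Small flows do not commute, but up to an error $\eta^{\gamma+1}$ they obey the law of a nilpotent group, as in the lifting method of Rothschild and Stein (1976). In its group ring, the elements $I-A_j$ have a common left multiple of the form "identity minus words of positive degree". Positive degree means that a word makes net progress along some window. Averaging over the step lengths then spreads the word over the volume of that window.

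Finally, our results have two limitations. Unlike Juditsky, Lepski and Tsybakov, we exclude critical points of the inner functions. We also give no explicit bound on $C_0$, so the procedures are not meant for practical use.

## 5 Proofs

### 5.1 Basic notations

The letters $C$ and $c$ denote positive constants that do not depend on $\varepsilon$, $t$, $f$, the windows or the lengths involved. In the proofs of Theorems 1 and 3 they may depend on the nuisance parameters. We use four classical facts.

**(F1)** If $\mathcal A$ is a Noetherian commutative ring and $\Gamma_0$ is a subgroup of a finitely generated nilpotent group, then the group ring $\mathcal A[\Gamma_0]$ is left Noetherian (Hall, 1954; McConnell and Robson, 2001, §1.5).

**(F2)** If $J\ne0$ is a polynomial of degree at most $D$ on $U=[-1,1]^N$, then the set $\{|J|<\delta\sup_U|J|\}$ has measure at most $4N\delta^{1/D}|U|$ (Brudnyi and Ganzburg, 1973).

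**(F3)** Under a polynomial map $\mathbb R^p\to\mathbb R^p$ of degree at most $s$, a point has at most $s^p$ preimages with nonzero Jacobian (Bézout's inequality).

**(F4)** If $F$ is bounded and continuous on $\mathbb R^d$, and its differences of some order $N>\alpha'$ satisfy $|\Delta_h^NF|\le C|h|^{\alpha'}$, then $\|F\|_{C^\alpha}\le C'$ for each $\alpha<\alpha'$ (Triebel, 1983, §§2.5.7 and 2.5.12).

**Paths.** Let $\mathbb T$ be the algebra of real non-commutative polynomials in letters $z_{j,i}$ ($j\le m$, $i\le p$), modulo monomials of length greater than $s$. The elements with constant term $1$ form a nilpotent group $\mathbb G$ of class at most $s$. To the letter $z_{j,i}$ we attach the field $Z^j_i$, viewed also as a first-order differential operator.

A *path* with $N$ steps is a sequence $(z_1,\tau_1),\dots,(z_N,\tau_N)$ of letters and times in $[-1,1]$. Its *signature* is $e^{\tau_1z_1}\cdots e^{\tau_Nz_N}\in\mathbb G$. Its *end* is the point reached from $t$ by following the corresponding fields, in this order, for these times.

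Define a linear map $\Theta_0:\mathbb T\to\mathbb R^d$ as follows. In a monomial, replace each letter by its operator, apply the product to the identity map of $\mathbb R^d$, and evaluate at $t$. Thus $\Theta_0(1)=t$ and $\Theta_0(z_{j,i})=Z_i^j(t)$.

**The group ring.** Let $\Gamma$ be the free nilpotent group of class $s$ on symbols $y_{j,\nu}$, where $j\le m$ and $\nu\in\{0,\dots,s\}^p$. Let $\deg_j:\Gamma\to\mathbb Z$ be the homomorphism that sends every $y_{j,\nu}$ to $1$ and the other generators to $0$. Put $\deg=\sum_j\deg_j$. Let $\mathcal A$ be the ring of integer polynomials in commuting indeterminates $c_{j,\nu}$, and set
$$E_j=1-\sum_\nu c_{j,\nu}\,y_{j,\nu}\in\mathcal A[\Gamma].$$

**The noise.** By Proposition 1, each procedure uses at most $\varepsilon^{-C}$ distinct kernels $K'$. The Gaussian tail bound gives an event $\Omega$ of probability at least $1-\varepsilon^{q+2d}$ on which
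$$\Big|\varepsilon\int K'\,dW\Big|\le C\bar\varepsilon\,\|K'\|_2\quad\text{for all of them.} \tag{4}$$

### 5.2 Auxiliary results

**Lemma 1.** *Let $x\in\mathbb R$, $B\ge0$ and $\theta_0\in\mathcal I$. Suppose that, for every $\theta$, both $T_{\theta_0,\theta}$ and $T_{\theta,\theta_0}$ are within $B+S(\theta_0)+S(\theta)$ of $x$. Then $|\widehat T-x|\le B+2S(\theta_0)$.*

**Lemma 2.** *There are a finite set $\mathcal W\subset\{w\in\Gamma:\deg w\ge1\}$, coefficients $A_w\in\mathcal A$ and elements $\xi_j\in\mathcal A[\Gamma]$ such that*
$$1-\sum_{w\in\mathcal W}A_w\,w=\xi_jE_j,\qquad j=1,\dots,m. \tag{5}$$

**Lemma 3.** *If all windows have size at most $\eta\le1$, then a path with $N$ steps and signature $g$ ends within $C_N\eta^{\gamma+1}$ of $\Theta_0(g)$.*

**Lemma 4.** *Let $X$ be a frame and $F\in\mathbb H(X;\beta_1,\dots,\beta_d)$, with all $\beta_i\in[a,b]$.*

*(i) We have $\|F\|_{C^a}\le C$, with $C$ independent of $X$ and $\beta$.*

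*(ii) If all $\beta_i=b\le\gamma+1$, then on each ball of radius $h\le1$ the function $F$ is within $Ch^b$ of a polynomial of degree at most $ds$.*

**Lemma 5.** *Let $g$ and $G$ be as in Definition 3, and let $P\in\mathcal P$ be the Taylor polynomial of $G$ at $t$ of degree $\lceil\sigma\rceil-1$. Put $F=(g\circ G)*H_\lambda$, where $\lambda\le\lambda_*$.*

*(i) We have $|F|\le C(\lambda^\alpha+\lambda^\sigma)$ on $B(t,\frac14)$.*

*(ii) Let $\lambda<\ell\le\lambda^{1/\sigma}$. Let $\mu$ be the common kernel of $\ell X^{P_1},\dots,\ell X^{P_{2n}}$, where all $P_j\in\mathcal P$ and one of them is $P$. Then*
$$|\mu(F)-F(t)|\le C\big\{\lambda^\alpha(\ell^\sigma/\lambda)^{\alpha\wedge1}+\lambda^\sigma\big\}.$$

### 5.3 Proof of Proposition 1

Fix the identity (5). It depends only on $m$, $p$ and $s$.

*Step 1: rounding.* Let $\delta=cv^{\gamma+1}$ with $c$ small. Define a linear map $\Theta$ by $\Theta(1)=t$ and by rounding the value of $\Theta_0$ on every other monomial to $\delta\mathbb Z^d$. These values are bounded, so at most $v^{-C}$ maps $\Theta$ can occur. The measure $\mu$ will depend on $\Theta$ only.

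Since $v\le V\le C\eta$, we have $\delta\le\eta^{\gamma+1}$. Hence Lemma 3 also holds for $\Theta$. Rounding changes the minors by at most $C\delta\le v/2$, so each matrix $(\Theta(z_{j,1}),\dots,\Theta(z_{j,p}))$ has a $p\times p$ minor of absolute value at least $V/2$.

*Step 2: substitution.* Let $u=(u_{j,i,l})$, with $j\le m$, $i\le p$ and $0\le l\le s$, range over $U=[-1,1]^{mp(s+1)}$. Put
$$y_{j,\nu}(u)=e^{u_{j,1,\nu_1}z_{j,1}}\cdots e^{u_{j,p,\nu_p}z_{j,p}},\qquad c_{j,\nu}(u)=\prod_{i=1}^p\ \prod_{l\ne\nu_i}\frac{u_{j,i,l}}{u_{j,i,l}-u_{j,i,\nu_i}}.$$
The $i$-th factor of $c_{j,\nu}(u)$ is a Lagrange weight for evaluating a polynomial at $0$ from the nodes $u_{j,i,0},\dots,u_{j,i,s}$. We use these weights only when the nodes are distinct.

For every $u$, the first formula extends to a homomorphism $w\mapsto w(u)$ from $\Gamma$ to $\mathbb G$. For fixed $w$, the element $w(u)$ is the signature of a path with a bounded number of steps. The map $x_w(u)=\Theta(w(u))$ is polynomial in $u$, of degree at most $s$.

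*Step 3: words of positive degree are non-degenerate.* Let $w\in\mathcal W$, and choose $j$ with $\deg_jw\ge1$. Restrict $u$ to the subspace where $u_{j,i,l}=\tau_i$ for all $i$ and $l$, and all other coordinates vanish. There,
$$w(u)=\big(e^{\tau_1z_{j,1}}\cdots e^{\tau_pz_{j,p}}\big)^{\deg_jw},\qquad x_w(u)=t+(\deg_jw)\sum_i\tau_i\,\Theta(z_{j,i})+O(|\tau|^2).$$
Let $J_w(u)$ be a $p\times p$ minor of $Dx_w(u)$ whose absolute value at $u=0$ is largest. The chain rule, the Cauchy–Binet formula and Step 1 give $|J_w(0)|\ge cV$.

Apply (F2) to the polynomials $J_w$ and to the differences of nodes. For a small constant $c_0$, the set
$$\mathcal U=\big\{u\in U:\ |J_w(u)|\ge c_0|J_w(0)|\ \ \forall w\in\mathcal W,\quad|u_{j,i,l}-u_{j,i,l'}|\ge c_0\ \ \forall j,i,\ l\ne l'\big\}$$
has measure at least $|U|/2$. On $\mathcal U$ the weights $c(u)=(c_{j,\nu}(u))$ are bounded. Define
$$\mu(F)=\frac1{|\mathcal U|}\int_{\mathcal U}\ \sum_{w\in\mathcal W}A_w(c(u))\,F(x_w(u))\,du.$$

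*Step 4: (K1) and (K2).* The total variation of $\mu$ is bounded. A path with boundedly many steps ends within $C\eta$ of $t$, so Lemma 3 gives (K1).

For (K2), fix $w$ and freeze all variables except the $p$ that index the columns of $J_w$. Keep the $p$ components of $x_w$ that index its rows. This gives a polynomial map $\mathbb R^p\to\mathbb R^p$ whose Jacobian is at least $cV$ in absolute value on the section of $\mathcal U$. By the area formula and (F3), the part of this section where $x_w\in B(x,\lambda)$ has measure at most $s^p(2\lambda)^p/(cV)$. Integrating over the frozen variables and summing over $w$ proves (K2).

*Step 5: (K3).* Fix $j$ and $u\in\mathcal U$. The Lagrange weights are bounded and exact on polynomials of degree at most $s$. Using them successively along $Z_1^j,\dots,Z_p^j$ gives, for every $x$,
$$\Big|F(x)-\sum_\nu c_{j,\nu}(u)\,F\big(e^{u_{j,p,\nu_p}Z_p^j}\circ\dots\circ e^{u_{j,1,\nu_1}Z_1^j}x\big)\Big|\le C\,\mathfrak B(F,Z^j).$$
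Let $w$ be one of the finitely many group elements that occur in $\xi_j$. Take for $x$ the end of a path with boundedly many steps and signature $w(u)$. The other points in the display are then the ends of paths with signatures $w(u)y_{j,\nu}(u)$. By Lemma 3,
$$\Big|F(x_w(u))-\sum_\nu c_{j,\nu}(u)F(x_{wy_{j,\nu}}(u))\Big|\le C\big\{\mathfrak B(F,Z^j)+\omega(F,\eta^{\gamma+1})\big\}. \tag{6}$$

Now apply to (5) the additive map $\sum_w B_w\,w\mapsto\sum_w B_w(c(u))F(x_w(u))$ from $\mathcal A[\Gamma]$ to $\mathbb R$. The left side becomes
$$F(t)-\sum_{w\in\mathcal W}A_w(c(u))F(x_w(u)).$$
The right side becomes a finite combination, with bounded coefficients, of the expressions in (6). Averaging over $\mathcal U$ proves (K3), since $j$ was arbitrary. ∎

### 5.4 Proof of Theorem 1

We use a standard change of measure, as in Lepski (1990) and Brown and Low (1996). Suppose that $f_1-f_0,\dots,f_N-f_0$ have disjoint supports and squared $L_2$-norms at most $A\varepsilon^2$. The likelihood ratio of the uniform mixture of the $\mathbf P_{f_i}$, $i\ge1$, has second moment at most $1+e^A/N$ under $\mathbf P_{f_0}$. Hence, for every event $\mathcal E$,
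$$\Big(\min_{i\ge1}\mathbf P_{f_i}(\mathcal E)\Big)^2\le(1+e^A/N)\,\mathbf P_{f_0}(\mathcal E). \tag{7}$$

*Hypotheses.* In each dimension, let $\chi$ be a smooth function with values in $[0,1]$, supported in the unit ball, with $\chi(0)=1$. Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$ and $G_0(x)=x'$. For small $r>0$, consider two constructions.

(a) With $\lambda=r^{1/\alpha}$ and $h=\lambda^{1/\sigma}$, let
$$g(y)=c_2r\,\chi\Big(\frac{y-t'}{c_1\lambda}\Big),\qquad G_t(x)=x'+c_1\lambda\,\chi\Big(\frac{x''-t''}h\Big)e_1.$$

(b) With $h=r^{1/\sigma}$, let $g$ be $c_2$ times a fixed smooth compactly supported function equal to $y_1$ on $[-2,2]^k$, and let
$$G_t(x)=x'+c_1r\,\chi\Big(\frac{x-t}h\Big)e_1.$$

In both cases $\|G_t-G_0\|_{C^\sigma}\le Cc_1$. Choosing $c_1$ and then $c_2$ small makes $g$, $G_0$ and $G_t$ satisfy Definition 3. The difference $f_r=g\circ G_t-g\circ G_0$ vanishes where $|x_d-t_d|>h$. It satisfies
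$$|f_r(t)|=cr,\qquad\|f_r\|_2^2\le Cr^{2+Q}, \tag{8}$$
with $Q=Q_1$ in case (a) and $Q=Q_2$ in case (b).

*Part (i).* Every class contains $0$ and a function $f_r$ satisfying (8) with $Q=Q(\kappa)$. In the second scale this is the difference above, because $n\ge2$. In the first scale take $cr\chi\big(((x_i-t_i)r^{-1/\beta_{j,i}})_i\big)$, where $j$ attains the maximum in $Q(\beta)$.

Let $\tilde f$ achieve $\Psi$, and take $f_r\in\Sigma_{\kappa_0}$ and $0\in\Sigma_\kappa$. Apply (7) with $N=1$ to $\mathcal E=\{|\tilde f|\ge|f_r(t)|/2\}$. By Markov's inequality, for arbitrary $\kappa$ and $\kappa_0$,
$$\big(1-C(\psi_\varepsilon(\kappa_0)/r)^q\big)_+^2\le C(\psi_\varepsilon(\kappa)/r)^q\exp\big(Cr^{2+Q(\kappa_0)}/\varepsilon^2\big). \tag{9}$$
Taking $\kappa_0=\kappa$ and $r=\varepsilon^{2/(2+Q(\kappa))}$ gives $\psi_\varepsilon(\kappa)\gtrsim r$. Hence $\varrho_\varepsilon(\kappa)\gtrsim1/\log(1/\varepsilon)$ for every $\kappa$, and the end point is not in $\mathcal K(\Psi\ll\Phi)$.

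Now let $\kappa_0\in\mathcal K(\Psi\ll\Phi)$. It does not minimize $Q$, because the end point is the only minimizer in the first scale and there is none in the second. Take $r=\vartheta\phi_\varepsilon(\kappa_0)$ in (9), with $0<\vartheta\le1$. The left side tends to one, so
$$\psi_\varepsilon(\kappa)\gtrsim\varepsilon^{C\vartheta^2}\phi_\varepsilon(\kappa_0).$$
If $Q(\kappa)<Q(\kappa_0)$ and $\vartheta$ is small, this gives $\varrho_\varepsilon(\kappa)\gtrsim\varepsilon^{-c}$. Such a $\kappa$ lies in $\mathcal K(\Psi\ggg\Phi)$ and not in $\mathcal K(\Psi\ll\Phi)$. Since $\kappa_0$ was any element of the latter set, $Q$ is constant on it.

*Part (ii).* Use the construction with the larger exponent, and $r=\vartheta\phi_\varepsilon(\alpha,\sigma)$. Let $t$ run over the points $(0,\dots,0,3ih)\in\mathcal D_0$, $i\in\mathbb Z$. The function $f_0=g\circ G_0$ is the same for all these points. We obtain $N\ge\varepsilon^{-c}$ perturbations with disjoint supports, and $e^A\le N$ when $\vartheta$ is small. Apply (7) and Markov's inequality to $\mathcal E=\{\|\tilde f-f_0\|_\infty\ge cr/2\}$, with $c$ from (8). The risk is at least a constant times $r$.

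*Part (iii).* Use (a) with $k=1$, $\alpha=a$ and $\sigma=\gamma+1$. For small $c_1$, the fields $X_1=e_1$ and $X_i=e_i-(\partial_iG_t)e_1$, $i\ge2$, form a frame. The function $g\circ G_t$ is constant along $X_2,\dots,X_d$ and is a translate of $g$ along $X_1$. So it belongs to $\mathbb A_n(\beta)$, as does $g\circ G_0$. By (7) and (8) with $r^{2+Q_1}=\varepsilon^2$, the risk is at least $c\varepsilon^{2/(2+Q_1)}$. Finally,
$$Q_1=\frac1a+\frac{d-1}{a(\gamma+1)}>\frac1a+\frac{d-1}b=Q(\beta).\qquad∎$$

### 5.5 Proof of Theorem 2

*Part (i).* Let $\theta_0=(Z^1,\dots,Z^n)$ and $\theta$ belong to $\mathcal I$, and let $\eta$ and $V$ refer to their $2n$ windows. Apply (K3) to each $f_j$ with its own window $Z^j$. The bias of $T_{\theta_0,\theta}$, and that of $T_{\theta,\theta_0}$, is at most
$$C_0\sum_j\mathfrak B(f_j,Z^j)+C_0nM\eta^{a(\gamma+1)}.$$
By (K1) and (K2), each of the two kernels satisfies $\|K'\|_2^2\le\|K'\|_1\|K'\|_\infty\le C/V$. On $\Omega$ the stochastic error is therefore at most $C\bar\varepsilon V^{-1/2}$.

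Each of $\eta$ and $V$ is attained by a window of $\theta_0$ or of $\theta$. So, for $C^*$ large, Lemma 1 applies with $B=C_0\sum_j\mathfrak B(f_j,Z^j)$. Truncation does not increase the error. Taking the infimum over $\theta_0$ proves (i).

*Part (ii).* Let $f\in\mathbb A_n(\beta)$. Part (i) applies by Lemma 4(i). Put $r=\bar\varepsilon^{2/(2+Q(\beta))}$ and $Z_i^j=r^{1/\beta_{j,i}}X_i^j$. Since $\beta_{j,i}\le b\le s+1$, Taylor's formula gives $\mathfrak B(f_j,Z^j)\le Lr$. Also,
$$\|Z^j\|\le Lr^{1/b},\qquad V(Z^j)\ge r^{Q(\beta)}/L=\bar\varepsilon^2/(Lr^2).$$
Thus $Z^j\in\mathcal Z$ for small $\varepsilon$, uniformly in $\beta$. As $a(\gamma+1)\ge b$, all three terms in (i) are $O(r)$. Hence
$$|\hat f-f(t)|\le C^{**}r\quad\text{on }\Omega, \tag{10}$$
and this defines $C^{**}$. Outside $\Omega$ the errors of $\hat f$ and $f^*$ are bounded, so they contribute $O(\varepsilon)$ to the risk.

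Since $Q(\beta)\ge d/b$, we have $|f^*-\hat f|\le C^{**}r$. This proves (ii) away from the end point.

At the end point, (10) says that on $\Omega$ the interval defining $f^*$ contains $f(t)$. Then $|f^*-f(t)|\le|\bar f-f(t)|$. By Lemma 4(ii), the risk of $\bar f$ is $O(h^b+\varepsilon h^{-d/2})=O(\varepsilon^{2b/(2b+d)})$. ∎

### 5.6 Proof of Theorem 3

Put $r=\phi_\varepsilon(\alpha,\sigma)$, so that $\bar\varepsilon=r^{1+Q/2}$. We work on $\Omega$ and write $e_\lambda$ for the error on the term $f*H_\lambda(t)$ of (3).

*Step 1: one band.* By (K1) and (K2),
$$\|\mu*H_\lambda\|_2^2\le C\lambda^{-d}\sup_x|\mu|(B(x,\lambda))\le C\lambda^{-k}(\ell\wedge\ell')^{-p}.$$
This also holds in the cases $\mu=\delta_t$ and $\mu=0$. By (4), for $C^*$ large, the stochastic error of $T_{\theta,\theta'}$ is at most $S(\theta)+S(\theta')$. The mean of $T_{\theta,\theta'}$ is $\mu(f*H_\lambda)$.

Apply Lemma 1 with $\theta_0=(\ell,P_1,\dots,P_n)$, where $P_j$ is the Taylor polynomial of $G_j$ at $t$. For $\ell=\infty$, we bound the bias by (K1) and Lemma 5(i). For $\ell=\lambda$ there is no bias. This gives
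$$e_\lambda\le C(\lambda^\alpha+\lambda^\sigma),\qquad e_\lambda\le C\bar\varepsilon\lambda^{-d/2}. \tag{11}$$
For $\lambda<\ell\le\lambda^{1/\sigma}$, apply Lemma 5(ii) to each term of $f$, with the length $\ell\wedge\ell'$. Its bound increases with the length, so
$$e_\lambda\le C\big\{\lambda^\alpha(\ell^\sigma/\lambda)^{\alpha\wedge1}+\lambda^\sigma+\bar\varepsilon(\lambda^k\ell^p)^{-1/2}\big\}. \tag{12}$$
By the second bound in (11), inequality (12) also holds for $0<\ell\le\lambda$. For $\lambda<\varepsilon^2$ we use only the first bound in (11), which is then Lemma 5(i).

*Step 2: the extreme bands.* Let $\lambda_0=r^{1/\alpha}$ and $\lambda_1=r^{1/\sigma}$. Both are at least $r^Q\ge\varepsilon^2$. By (11), the bands with $\lambda\le\lambda_0\wedge\lambda_1$ contribute $O(r)$. Those with $\lambda\ge\lambda_1$ contribute $O(\bar\varepsilon r^{-Q_2/2})=O(r)$. The first term of (3) contributes $O(\bar\varepsilon)$.

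*Step 3: the intermediate bands.* There remain the bands with $\lambda_0<\lambda<\lambda_1$, which exist only if $\alpha<\sigma$. Put $x=\lambda/\lambda_0$ and $\rho=(\alpha-1)_+/\sigma$. For a small $\delta>0$, choose in (12)
$$\ell=\lambda_0^{1/\sigma}x^{-\rho-\delta}\le\lambda^{1/\sigma}.$$
Then
$$\lambda^\alpha(\ell^\sigma/\lambda)^{\alpha\wedge1}=r\,x^{-\delta\sigma(\alpha\wedge1)},\qquad\lambda^k\ell^p=r^{Q_1}x^{k-p\rho-p\delta}.$$
We claim that $\lambda^k\ell^p\ge r^Qx^\delta$ if $\delta$ is small enough. Note that
$$Q_1-Q_2=\frac{k(\sigma-\alpha)-p(\alpha-1)}{\alpha\sigma}.$$
If $Q_1\ge Q_2$, then $p\rho<k$ and the claim follows.

If $Q_1<Q_2$, then $\alpha>1$. Since $x\le r^{-(\sigma-\alpha)/(\alpha\sigma)}$, we have $r^{Q_1-Q_2}\ge x^{p(\alpha-1)/(\sigma-\alpha)-k}$. Therefore
$$\lambda^k\ell^p\ge r^{Q}\,x^{\,p(\alpha-1)\left(\frac1{\sigma-\alpha}-\frac1\sigma\right)-p\delta},$$
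and the claim follows again.

Thus $e_\lambda\le C(rx^{-c}+\lambda^\sigma)$. The sum of these bounds over the intermediate bands is $O(r)$.

*Step 4: conclusion.* We have shown that $|f^\circ-f(t)|\le Cr$ on $\Omega$, with $C$ independent of $t$. The error is bounded outside $\Omega$, so the pointwise bound follows.

The grid has $O(\varepsilon^{-2d})$ points, so the corresponding events hold simultaneously with probability $1-O(\varepsilon^q)$. Moving to the nearest grid point changes $f$ by $O(\varepsilon^{2(\alpha\wedge1)})$. This is $O(r)$, because $r^{1/\alpha}\ge\varepsilon^2$ and $r\ge\varepsilon^2$. The sup-norm bound follows. ∎

## A Proof of Lemma 1

Taking $\theta=\theta_0$ in (2) gives
$$\widehat T\le\sup_{\theta'}\{T_{\theta_0,\theta'}+S(\theta_0)-S(\theta')\}\le x+B+2S(\theta_0).$$
Taking $\theta'=\theta_0$ gives
$$\widehat T\ge\inf_\theta\{T_{\theta,\theta_0}+S(\theta)-S(\theta_0)\}\ge x-B-2S(\theta_0).\qquad∎$$

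## B Proof of Lemma 2

The argument adapts the known proof that monic polynomials over a Noetherian ring satisfy the Ore condition (Resco, Small and Stafford, 1982).

Grade $\mathcal R=\mathcal A[\Gamma]=\bigoplus_{l\in\mathbb Z}\mathcal R_l$ by $\deg$. The ring $\mathcal R_0=\mathcal A[\ker\deg]$ is left Noetherian by (F1). Write $E_j=1-B_j$ with $B_j\in\mathcal R_1$. Let $v_j$ be the class of $1$ in the left module $\mathcal R/\mathcal RE_j$, and let $v=(v_1,\dots,v_m)$ in the direct sum of these modules.

We have $v_j=B_jv_j$. Hence, for $l\ge0$ and $\xi\in\mathcal R_{-l}$,
$$\xi v_j=\xi B_j^lv_j\in\mathcal R_0v_j.$$
The $\mathcal R_0$-modules $\sum_{l=0}^N\mathcal R_{-l}v$, $N\ge0$, thus form an increasing chain inside the finitely generated module $\bigoplus_j\mathcal R_0v_j$. The chain stabilizes.

Let $y$ be one of the generators of $\Gamma$. For some $N\ge1$ there are then elements $\zeta_l\in\mathcal R_{-l}$ with
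$$y^{-N}v=\sum_{l=0}^{N-1}\zeta_lv.$$
Multiplying on the left by $y^N$ shows that $1-\sum_{l<N}y^N\zeta_l$ annihilates every $v_j$. This element therefore lies in every $\mathcal RE_j$. Each $y^N\zeta_l$ has degree $N-l\ge1$, which gives (5). ∎

## C Proof of Lemma 3

This is the classical expansion in the iterated integrals of Chen (1957). Number the letters and fields by a single index $i$. The path solves $\dot x=\sum_ia_i(\tau)Z_i(x)$ on $[0,N]$ with $x(0)=t$, where the controls are piecewise constant and $\sum_i|a_i|\le1$. The signature solves $\dot g=g\sum_ia_iz_i$ with $g(0)=1$. Its coefficient on $z_{i_1}\cdots z_{i_l}$ is therefore
$$\int_{0<\tau_1<\dots<\tau_l<N}a_{i_1}(\tau_1)\cdots a_{i_l}(\tau_l)\,d\tau.$$

For $I=(i_1,\dots,i_l)$ with $1\le l\le s$, let $F_I=Z_{i_1}\cdots Z_{i_l}\mathrm{id}$. Leibniz's rule gives $\|F_I\|_{C^{\gamma+1-l}}\le C\eta^l$. In particular $F_I$ is continuously differentiable when $l<s$. Applying the fundamental theorem of calculus $s$ times yields
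$$x(N)-\Theta_0(g)=\sum_{|I|=s}\ \int_{0<\tau_1<\dots<\tau_s<N}a_{i_1}(\tau_1)\cdots a_{i_s}(\tau_s)\,\big[F_I(x(\tau_1))-F_I(t)\big]\,d\tau.$$
Since $|x(\tau_1)-t|\le CN\eta$, each bracket is at most $C_N\eta^s\eta^{\gamma+1-s}$. ∎

## D Proof of Lemma 4

*(i)* For $|\tau|\le1$ we have $|F(e^{\tau X_i}x)-F(x)|\le L|\tau|^a$. Let $|y-x|\le c$, put $\tau=X(x)^{-1}(y-x)$, and set $x_1=e^{\tau_dX_d}\circ\dots\circ e^{\tau_1X_1}x$. The fields are Lipschitz, so
$$|x_1-y|\le C|x-y|^2\le\tfrac12|x-y|,\qquad|F(x_1)-F(x)|\le C|x-y|^a.$$
Iterating from $x_1$ and using the continuity of $F$ gives $|F(y)-F(x)|\le C|x-y|^a$. For $|y-x|>c$, use $|F|\le L$.

*(ii)* Suppose that $\|F\|_{C^\alpha}\le C$ for some $\alpha\in[a,b)$, as holds for $\alpha=a$. Put $\alpha'=(\alpha+a)\wedge b$. Fix $x$, and let $R$ be $F$ minus its Taylor polynomial at $x$ of degree $\lceil\alpha\rceil-1$.

Take two points of $B(x,Ch)$ at distance $O(h^2)$. The values of $R$ at these points differ by $O(h^{2\alpha})$ if $\alpha\le1$, and by $O(h^{\alpha+1})$ otherwise. Both bounds are $O(h^{\alpha'})$.

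For $y\in B(x,Ch)$ and $|\tau|\le Ch$, the curve $e^{\tau X_i}y$ stays within $O(h^2)$ of $y+\tau X_i(x)$. This curve is $C^{\gamma+1}$ and $b\le\gamma+1$, so $\tau\mapsto R(e^{\tau X_i}y)$ is bounded in $C^b$. Hence, on the straight segment, $R$ is within $Ch^{\alpha'}$ of a polynomial of degree at most $s$.

Now interpolate at $s+1$ equispaced nodes, successively in the directions $X_1(x),\dots,X_d(x)$, on a parallelepiped of diameter $O(h)$ containing $B(x,h)$. The interpolation operators are bounded in sup-norm. So $R$, and hence $F$, is within $Ch^{\alpha'}$ of a polynomial of degree at most $ds$ on $B(x,h)$.

If $\alpha'=b$ we are done. Otherwise, (F4) with $N=ds+1$ gives $\|F\|_{C^{\alpha+a/2}}\le C$, and we repeat the argument. It stops after finitely many steps. ∎

## E Proof of Lemma 5

Fix $x\in B(t,\frac14)$. Write $g=\pi+R$, where $\pi$ is the Taylor polynomial of $g$ at $G(x)$ of degree $\lceil\alpha\rceil-1$. The functions $\pi\circ G$ and $\pi\circ P$ are bounded in $C^\sigma(\mathcal D)$, and $H_\lambda$ annihilates polynomials of degree at most $b$. Hence
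$$|(\pi\circ G)*H_\lambda(x)|+|(\pi\circ P)*H_\lambda(x)|\le C\lambda^\sigma. \tag{13}$$
Since $|R\circ G|\le C\lambda^\alpha$ on $B(x,\lambda)$, part (i) follows.

For (ii), put $F_0=(g\circ P)*H_\lambda$. Let $x$ be $t$ or a point of the support of $\mu$, so that $|x-t|\le C\ell$. For $y\in B(x,\lambda)$,
$$|G(y)-P(y)|\le C\ell^\sigma\le C\lambda,\qquad|G(y)-G(x)|\le C\lambda.$$
If $\alpha\le1$, then $|R(G(y))-R(P(y))|\le C\ell^{\sigma\alpha}$. If $\alpha>1$, then $|\nabla R|\le C\lambda^{\alpha-1}$ within $C\lambda$ of $G(x)$, and the same difference is at most $C\lambda^{\alpha-1}\ell^\sigma$. Together with (13), this gives
$$|F(x)-F_0(x)|\le C\big\{\lambda^\alpha(\ell^\sigma/\lambda)^{\alpha\wedge1}+\lambda^\sigma\big\}.$$
By (K1), it remains to prove that $|\mu(F_0)-F_0(t)|\le C\lambda^\sigma$.

Let $\varphi_\tau=e^{\tau X_i^P}$. Since $P\circ\varphi_\tau=P$, a change of variables gives, for every $x\in\mathbb R^d$,
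$$F_0(\varphi_\tau x)=\int g(P(y))\,H_\lambda(\varphi_\tau x-\varphi_\tau y)\,\det D\varphi_\tau(y)\,dy.$$
For $|\tau|\le1$, the integrand vanishes unless $|x-y|\le C\lambda$. There, the $\tau$-derivatives of order at most $s+1$ of $(\varphi_\tau x-\varphi_\tau y)/\lambda$ and of the determinant are bounded. So $\tau\mapsto F_0(\varphi_\tau x)$ has a bounded derivative of order $s+1$, and
$$\mathfrak B(F_0,\ell X^P)\le C\ell^{s+1}.$$
Moreover, $F_0$ is Lipschitz with constant $C/\lambda$. Recall that $s=\gamma\ge b(b+1)$ and $\ell\le\lambda^{1/b}$. Then (K3) gives
$$|\mu(F_0)-F_0(t)|\le C\ell^{\gamma+1}/\lambda\le C\lambda^b\le C\lambda^\sigma.\qquad∎$$
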